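# Low-Rank Quadratic Problems Without Exact Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a fixed convex quadratic form plus a variable linear term over $n\times m$ matrices of rank at most $k$. We ask whether some semidefinite relaxation, of any size, is exact for every linear term. For the Frobenius norm, the answer is yes, by the Eckart–Young theorem. We prove that it is no in three settings, where $C$ denotes an absolute constant.

1. All sufficiently small nonzero perturbations of the Frobenius norm, in almost every direction, provided that $n\ge k+4$ and $m\ge\max\{1025,k+39\}$.
2. Matrix completion, with or without Frobenius regularization, when the observation pattern has a submatrix with $k+4$ fully observed rows, $k+4$ fully observed columns, and at least $C$ distinct columns. Seventy-five suitably placed missing entries also suffice.
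3. Weighted low-rank approximation, when the weight matrix takes two positive values and has at least $C$ distinct columns, and $k\le\min\{n,m\}-79$.

In each setting, even the infinite family of all projection cuts leaves a gap on some instance. When the quadratic form is positive definite, both conclusions persist under small perturbations of the form.

**Keywords:** Low-rank optimization; semidefinite programming; spectrahedral shadows; matrix completion

## 1. Introduction

This paper studies the limits of semidefinite relaxations for the problem

$$
\min_{X\in\mathbb R^{n\times m}}\ \langle X,HX\rangle-2\langle D,X\rangle\quad\text{s.t.}\quad \operatorname{rank}(X)\le k. \tag{1}
$$

Here $k\ge1$, $H$ is a positive semidefinite operator on $\mathbb R^{n\times m}$, and $D$ ranges over a linear subspace $\mathcal D\subseteq\operatorname{range}(H)$. The triple $(H,\mathcal D,k)$ is the model, and $D$ carries the data. In matrix completion, $H$ encodes the observation pattern and the regularizer, and $\mathcal D$ consists of the matrices supported on the observed entries.

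**Definition 1.** A *semidefinite relaxation* of the model is a set
$$\mathcal S=\{(X,\tau):\ \mathcal L(X,\tau,u)\succeq0\text{ for some }u\}$$
that contains $(X,\langle X,HX\rangle)$ whenever $\operatorname{rank}(X)\le k$. Here $\mathcal L$ is an affine map into symmetric matrices of any finite size. The relaxation is *exact* if the infimum of $\tau-2\langle D,X\rangle$ over $\mathcal S$ equals the optimal value of (1) for every $D\in\mathcal D$.

The map $\mathcal L$ may depend on the model in any way. The definition covers the lifted relaxation of Cory-Wright and Pauphilet (2026) with any finite set of their projection cuts, and every level of a moment hierarchy. If no exact relaxation exists, then the convex hull of the rank-constrained epigraph of $\langle X,HX\rangle$ has no semidefinite representation.

Three lines of work are closest to ours.

(i) For $H=I$, the Eckart–Young theorem leads to exact relaxations, and related convex hull results hold for spectral objectives (Kim et al. 2022, Bertsimas et al. 2023). For the cardinality-constrained analog of (1), *every* positive definite $H$ has an exact relaxation, possibly of exponential size (Wei et al. 2024).

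(ii) Cory-Wright and Pauphilet (2026) give relaxations for general $H$, and find that projection cuts often close the gap numerically. Together with (i), this suggests that enough cuts might describe the convex hull. NP-hardness (Gillis and Glineur 2011) does not exclude this, since Definition 1 does not limit the size.

(iii) Scheiderer (2018) found the first convex semialgebraic sets without semidefinite representations. Fawzi (2021) showed that the separable quantum states, the complex rank-one case of the full moment lift, are such a set outside the smallest dimensions. These results concern lifts that must be exact for all forms of a given degree at once. In Problem (1), the form is fixed and convex, and only the linear term varies.

**Main contributions:** We show that no exact relaxation exists in the three settings listed in the abstract (Theorems 1–3). In these settings, choosing projection cuts after seeing the data does not restore exactness either. The examples include diagonal Hessians, Hessians with condition number arbitrarily close to one, and open sets of Hessians. Thus, the failure cannot be attributed to ill-conditioning or to an algebraic coincidence in $H$.

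We start from Scheiderer's sum-of-squares obstruction. The new step is to produce that obstruction at an open set of rank-$k$ matrices by changing only the linear term. We do so by perturbing a tie between five singular values.

**Structure:** Section 2 develops a general criterion for the nonexistence of exact relaxations. Section 3 applies it to the three families of problems.

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $X^\dagger$ for the pseudoinverse. Smooth means $C^\infty$. We let $\mathcal R_k$ be the set of matrices of rank at most $k$, and $\mathcal M$ the manifold of matrices of rank exactly $k$. A matrix $N$ is normal to $\mathcal M$ at $X$ if and only if $N^\top X=0$ and $XN^\top=0$.

If $D=HA$, the objective of (1) equals
$$f_{H,A}(X)=\langle X-A,H(X-A)\rangle$$
up to a constant. We use either form, and write $f^*$ for the infimum of an objective $f$ over $\mathcal R_k$.

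We let $\mathbb S$ be the unit sphere of $\mathbb R^5$, and $\mathcal P_d$ the space of forms of degree $d$ restricted to $\mathbb S$. Thus $\mathcal P_1\subset\mathcal P_3$, and $\mathcal P_2\subset\mathcal P_4$ contains the constants. Vectors in $\mathbb R^5$ and $5\times5$ matrices are padded with zeros when needed.

Finally, $\mathcal Q$ is the set of positive definite quartic forms in four variables that are not sums of squares. It is an open cone, since the sums of squares form a closed cone. It is nonempty by Hilbert (1888): add a small multiple of $\|y\|^4$ to a nonnegative quartic that is not a sum of squares.

## 2. An Obstruction to Exact Low-Rank Relaxations

Section 2.1 identifies a type of minimizer that semidefinite relaxations cannot certify. Section 2.2 shows that one suitably nondegenerate minimizer of this type yields an open set of them. Section 2.3 constructs such a minimizer.

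### 2.1. Obstructed Minimizers

**Definition 2.** A matrix $X^*\in\mathcal M$ is *obstructed* if, for some $D\in\mathcal D$, it is a global minimizer of the objective $f$ of (1), and there is a smooth map $\xi$ from a neighborhood of $0\in\mathbb R^4$ into $\mathcal M$ such that
$$\xi(0)=X^*,\qquad f(\xi(y))-f^*=q(y)+O(\|y\|^5),\qquad q\in\mathcal Q .$$

In this situation, $f-f^*$ is not a finite sum of squares of smooth functions on any neighborhood of $X^*$ in $\mathcal M$. Indeed, if $f-f^*=\sum_l h_l^2$, then each $h_l(\xi(y))$ is $O(\|y\|^2)$. Their quadratic Taylor terms would express $q$ as a sum of squares.

The next proposition is Scheiderer's obstruction in our setting. Its proof follows the approach of Fawzi (2021).

**Proposition 1.** *If the obstructed matrices contain a nonempty open subset of $\mathcal M$, then the model has no exact semidefinite relaxation.*

*Proof.* Suppose that $\mathcal L$ defines an exact relaxation, and let $\mathcal K=\{(X,\tau,u):\mathcal L(X,\tau,u)\succeq0\}$. Restrict $\mathcal L$ to the affine hull of $\mathcal K$, and compress it to its range at a relative interior point of $\mathcal K$. This leaves $\mathcal K$ unchanged and makes the constraint strictly feasible. By strong duality, for each $D\in\mathcal D$ there is $B\succeq0$ such that
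$$\tau-2\langle D,X\rangle-f^*=\langle B,\mathcal L(X,\tau,u)\rangle\quad\text{on }\mathcal K .$$

We use two standard facts (Bochnak et al. 1998). A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on $\mathcal M$ is smooth on a dense open subset.

Choose a semialgebraic $u(X)$ with $(X,\langle X,HX\rangle,u(X))\in\mathcal K$, and set
$$\Gamma(X)=\mathcal L\big(X,\langle X,HX\rangle,u(X)\big)^{1/2}.$$
Then $\Gamma$ is smooth on a dense open subset of $\mathcal M$ that does not depend on $D$, and
$$f(X)-f^*=\|B^{1/2}\Gamma(X)\|^2 .$$
No point of this dense set is obstructed, a contradiction. ∎

We next allow infinitely many cuts. Let $W$ model $\operatorname{vec}(X)\operatorname{vec}(X)^\top$. For $P\in\mathbb R^{d\times n}$, let $\Theta_P$ be the linear function of $W$ that models $X^\top P^\top PX$.

The relaxation of Cory-Wright and Pauphilet (2026) minimizes the linearized objective subject to
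$$W\succeq \operatorname{vec}(X)\operatorname{vec}(X)^\top,\qquad \begin{pmatrix}\Theta_I&X^\top\\X&Y\end{pmatrix}\succeq0,\qquad Y\preceq I,\qquad \operatorname{tr}Y\le k .$$
Their projection cut for a pair $(P,Q)$ requires a matrix $Z$ with

$$
\begin{pmatrix}Q^\top\Theta_PQ&(PXQ)^\top\\PXQ&Z\end{pmatrix}\succeq0,\quad Z\preceq I,\quad \operatorname{tr}Z\le k,\quad PYP^\top\preceq\lambda_{\max}(PP^\top)Z. \tag{2}
$$

We call the relaxation with all these cuts the *projection closure*.

**Proposition 2.** *If some matrix is obstructed, then for the corresponding $D$ the value of the projection closure is strictly smaller than the optimal value of (1).*

*Proof.* Let $\mathcal E$ consist of two types of quadratic polynomials: squares of affine functions, and polynomials that are nonnegative on $\mathcal R_k$ and have quadratic part $\|PXQ\|^2$ for some $P,Q$. This is a closed cone.

No nonzero member of $\mathcal E$ vanishes on $\mathcal R_k$. Indeed, each homogeneous part would vanish there, the quadratic part is positive semidefinite, and $\mathcal R_k$ spans $\mathbb R^{n\times m}$. Hence the expectation at $X=UV^\top$, with standard Gaussian factors of width $k$, is strictly positive on $\mathcal E\setminus\{0\}$. It follows that $\operatorname{conv}\mathcal E$ has a compact base and is closed.

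*Step 1: $f-f^*\notin\operatorname{conv}\mathcal E$.* Otherwise, $f-f^*$ is a finite sum of members of $\mathcal E$, each vanishing at the obstructed matrix $X^*$. It suffices to show that each such member $c$ of the second type is a sum of smooth squares near $X^*$.

We may take $P$ of full row rank and $Q$ of full column rank. The kernel of $X\mapsto PXQ$ is spanned by rank-one matrices, so nonnegativity forces the linear part of $c$ to vanish on it. Thus $c(X)=\|PXQ-E\|^2-\beta$ for some $E$ and $\beta$, and $PX^*Q$ is a best rank-$k$ approximation of $E$.

If $PX^*Q$ has rank less than $k$, then it equals $E$ and $\beta=0$, so $c$ is a sum of squares. Otherwise, the projector $\Pi$ onto the range of $PXQ$ is smooth near $X^*$. Its value $\Pi^*$ at $X^*$ projects onto $k$ leading eigenvectors of $EE^\top$. Write $EE^\top-\sigma_k(E)^2I=B_+-B_-$, with $B_+,B_-\succeq0$ supported on the range and kernel of $\Pi^*$, respectively. Then
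$$c(X)=\|PXQ-\Pi E\|^2+\|(I-\Pi)B_+^{1/2}\|^2+\|\Pi B_-^{1/2}\|^2 ,$$
as required.

*Step 2: a feasible point with a smaller value.* By separation, some linear functional $\Lambda$ is nonnegative on $\mathcal E$ and negative at $f-f^*$. After adding a small multiple of evaluation at zero and rescaling, we may assume that $\Lambda(1)=1$.

Let $\bar X$ and $W$ be the first and second moments of $\Lambda$. Nonnegativity on squares gives $W\succeq\operatorname{vec}(\bar X)\operatorname{vec}(\bar X)^\top$ and
$$(P\bar X)^\top P\bar X\preceq\Theta_P\preceq\lambda_{\max}(PP^\top)\Theta_I .$$

Set $Z_P=P\bar X\Theta_P^\dagger\bar X^\top P^\top$ and $Y=Z_I$. The left inequality gives $Z_P\preceq I$ and the block constraint in (2) for $Q=I$. The block constraint for every other $Q$ follows by congruence. The right inequality and a Schur complement give the last constraint in (2).

Finally, $\|PXQ-I_d\|^2-(d-k)$ belongs to $\mathcal E$. For $Q=\Theta_P^\dagger\bar X^\top P^\top$, its value under $\Lambda$ is $k-\operatorname{tr}Z_P$, which is therefore nonnegative. So $(\bar X,W,Y)$ satisfies every cut and has objective value $\Lambda(f)<f^*$. ∎

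### 2.2. From One Minimizer to an Open Set

**Definition 3.** Let $HA\in\mathcal D$ and $f=f_{H,A}$. We say that $f$ has a *stable quartic minimum* at $X^*\in\mathcal M$ if the following hold.

- **(S1)** $X^*$ is the unique minimizer of $f$ on $\mathcal R_k$, and $\{X\in\mathcal R_k:f(X)\le f^*+\rho\}$ is compact for some $\rho>0$.
- **(S2)** There is a chart $\chi(y,s)$ of $\mathcal M$, with $y\in\mathbb R^4$ and $\chi(0,0)=X^*$, in which $F=f\circ\chi$ satisfies
$$F_s(y,0)=0,\qquad F_{ss}(0,0)\succ0,\qquad F(y,0)=f^*+q(y)+O(\|y\|^5),\quad q\in\mathcal Q .$$
- **(S3)** Orthogonal projection maps $\mathcal D$ onto the tangent space at $X^*$.
- **(S4)** Every polynomial in $y$ whose terms have degree two or three is the cubic Taylor polynomial of $\langle N,\chi(y,0)\rangle$ for some $N\in\mathcal D$ that is normal at $X^*$.

We will use the following *localization* principle. Let $(H',A')\to(H,A)$, with $H'=H$ if $H$ is singular. The triangle inequality gives
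$$f_{H,A}^{1/2}\le(1+o(1))f_{H',A'}^{1/2}+o(1)$$
uniformly in $X$, and the same with the roles reversed. Suppose that $f_{H,A}$ has a compact sublevel set as in (S1). Then so does $f_{H',A'}$, and its minimizers approach the set of minimizers of $f_{H,A}$.

**Proposition 3.** *If some $f_{H,A}$ has a stable quartic minimum, then the obstructed matrices of $(H,\mathcal D,k)$ contain a nonempty open subset of $\mathcal M$. If $H\succ0$, the same holds for every $H'$ sufficiently close to $H$.*

*Proof.* Let $(H',D')$ be close to $(H,HA)$, with $D'\in\mathcal D$, and with $H'=H$ if $H$ is singular. By (S2), the perturbed objective has a unique minimizer $s^*(y)$ in $s$, within a fixed small box in the chart. It depends smoothly on $(y,H',D')$. Let $\Phi(y)$ be the minimum value, and define
$$\Xi(y,H',D')=\Big(s^*(y),\ \big(\partial^\alpha\Phi(y)\big)_{1\le|\alpha|\le3}\Big).$$
At the base point $(0,H,HA)$, we have $\Xi=0$.

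We claim that the derivative of $\Xi$ in $D'$ is onto at this point. Moving $D'$ in a direction $N\in\mathcal D$ produces the first-order changes
$$\delta\Phi(y)=-2\langle N,\chi(y,0)\rangle,\qquad \delta s^*(0)=2F_{ss}(0,0)^{-1}\,\partial_s\langle N,\chi\rangle(0,0).$$
Hence $(\delta s^*(0),\nabla\delta\Phi(0))$ is an invertible linear function of the tangential part of $N$. By (S3), it can be prescribed. Normal directions leave it unchanged, and by (S4) they change the second and third derivatives of $\Phi$ arbitrarily. This proves the claim.

By the implicit function theorem, for every $(y_0,s_0,H')$ near $(0,0,H)$ there is $D'\in\mathcal D$ near $HA$ with $\Xi(y_0,H',D')=(s_0,0)$. For this choice,
$$\Phi(y_0+y)-\Phi(y_0)=q'(y)+O(\|y\|^5),$$
where $q'$ is close to $q$ and the remainder is uniform. Thus $q'\in\mathcal Q$, and $y_0$ minimizes $\Phi$ on a fixed neighborhood of zero.

By localization, $\chi(y_0,s_0)$ is a global minimizer. The map $y\mapsto\chi(y_0+y,s^*(y_0+y))$ shows that it is obstructed. Since $(y_0,s_0)$ ranges over an open set, the result follows. ∎

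### 2.3. Perturbing a Tie Between Five Singular Values

Call the first $k+4$ rows and columns the *frame*, and fix a set $J$ of columns outside it. Let $H_0$ multiply entries by weights $w_{ij}\ge0$ such that

$$
w_{ij}>0\ \text{ if } \min\{i,j\}\le k+4,\qquad w_{ij}=1\ \text{ if } i\in[5],\ j\in[5]\cup J. \tag{3}
$$

Choose $\theta\in(0,1]$ with $w_{ij}\ge\theta^2$ for all $i,j\le k+4$, and let $\lambda=2/\theta^2$. For $z\in\mathbb S$, define
$$A_0=\operatorname{Diag}(I_5,\lambda I_{k-1},0),\qquad \iota(z)=\operatorname{Diag}(zz^\top,\lambda I_{k-1},0),$$
$$R(z)=\iota(z)-A_0=zz^\top-I_5 .$$

Let $f_0=f_{H_0,A_0}$ and $\mathcal C=\iota(\mathbb S)$. The set $\mathcal C$ is a compact four-dimensional submanifold of $\mathcal M$, on which $f_0=4$. The matrix $R(z)$ is normal at $\iota(z)$, and its entries span $\mathcal P_2$.

**Lemma 1.** *There are $c,\rho>0$ such that every $X\in\mathcal R_k$ with $f_0(X)\le4+\rho$ satisfies $f_0(X)\ge4+c\operatorname{dist}(X,\mathcal C)^2$.*

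*Proof.* Partition $X$ into blocks, with $X_{11}$ of order $k+4$. Set
$$\Delta=\operatorname{Diag}(I_5,\theta I_{k-1}),\quad E=\operatorname{Diag}(0,I_{k-1}),\quad B=I+E,\quad Z=\Delta X_{11}\Delta .$$
By (3), there is $c_1>0$ such that
$$f_0(X)\ge\|Z-B\|^2+c_1\big(\|X_{12}\|^2+\|X_{21}\|^2\big).$$

Let $\Pi$ be a rank-$k$ orthogonal projector with $\Pi Z=Z$. Its range contains a unit vector $z$ with $Ez=0$. For $\Pi'=zz^\top+E$, we have $\|\Pi-\Pi'\|^2=2\langle I-\Pi,E\rangle$. Since $B^2=I+3E$,
$$\|Z-B\|^2=\|Z-\Pi B\|^2+4+\tfrac32\|\Pi-\Pi'\|^2 .$$

Also, $\Pi'B=\Delta\,\iota(z)_{11}\Delta$. So $f_0(X)\ge 4$, and the blocks $X_{11},X_{12},X_{21}$ are within $O(\sqrt{f_0(X)-4})$ of those of $\iota(z)$.

For small $\rho$, the block $X_{11}$ has rank $k$ and a bounded pseudoinverse. Then $X_{22}=X_{21}X_{11}^\dagger X_{12}$, which bounds the last block. ∎

Now let $\mathcal D\subseteq\operatorname{range}(H_0)$ contain every matrix supported on the union of the frame rows and frame columns. Consider smooth families of Hessians $H_\varepsilon$, matrices $A_{\varepsilon,t}$, and orthogonal matrices $U_{\varepsilon,t}$ and $V_{\varepsilon,t}$. They are defined near a point $(0,t_0)$, where they equal $H_0,A_0,I,I$. Set
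$$F_{\varepsilon,t}(X)=f_{H_\varepsilon,A_{\varepsilon,t}}\big(U_{\varepsilon,t}XV_{\varepsilon,t}^\top\big).$$
We assume that $H_\varepsilon A_{\varepsilon,t}\in\mathcal D$, that $F_{0,t}=f_0$ for all $t$, and that $H_\varepsilon=H_0$ if $H_0$ is singular.

**Proposition 4.** *In this setting, suppose that there are positive integers $p,r$ with $p<2r$ for which the following hold.*

- **(P1)** *We have $F_{\varepsilon,t}(\iota(z))=4+\varepsilon^p\psi_t(z)+O(\varepsilon^{p+1})$. The map $t\mapsto\psi_t\in\mathcal P_4$ has surjective derivative at $t_0$, and $\psi_{t_0}(z)=q(z_1,\dots,z_4)$ with $q\in\mathcal Q$.*
- **(P2)** *The tangential part of $\nabla F_{\varepsilon,t}(\iota(z))$ is $O(\varepsilon^r)$.*
- **(P3)** *For $j\in J$, we have $z^\top\nabla F_{\varepsilon,t_0}(\iota(z))e_j=\varepsilon^r\omega_j(z)+O(\varepsilon^{r+1})$, where $\mathcal P_1+\operatorname{span}\{\omega_j\}=\mathcal P_3$.*

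*Then, for every sufficiently small $\varepsilon>0$, there is $t$ such that $f_{H_\varepsilon,A_{\varepsilon,t}}$ has a stable quartic minimum.*

*Proof.* We work with $F_{\varepsilon,t}$. In these rotated coordinates, the space of linear terms is $U^\top\mathcal DV$.

*Step 1: reduction to four dimensions.* This is a standard Lyapunov–Schmidt reduction. Let $\pi$ be the nearest-point map from a small tubular neighborhood of $\mathcal C$ in $\mathcal M$ onto $\mathcal C$. It depends only on the block $X_{11}$.

By Lemma 1, $f_0$ has a nondegenerate minimum at $\iota(z)$ on each fiber of $\pi$. Shrinking the neighborhood if necessary, $F_{\varepsilon,t}$ has a unique minimizer $\xi(z)$ on that fiber, smooth in $(z,\varepsilon,t)$. By localization, every global minimizer is one of the points $\xi(z)$.

Condition (P2) gives
$$\xi(z)=\iota(z)+O(\varepsilon^r),\qquad F_{\varepsilon,t}(\xi(z))=F_{\varepsilon,t}(\iota(z))+O(\varepsilon^{2r}).$$
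Since $2r>p$, the function $\Psi_{\varepsilon,t}=\varepsilon^{-p}(F_{\varepsilon,t}\circ\xi-4)$ extends smoothly to $\varepsilon=0$, where it equals $\psi_t$.

*Step 2: conditions (S1)–(S3).* Use the coordinates $z(y)=(y,1)/\sqrt{1+\|y\|^2}$ near $e_5$. In them, $\mathcal P_4$ consists of all polynomials of degree at most four divided by $(1+\|y\|^2)^2$. It therefore realizes every cubic Taylor polynomial.

By (P1) and the implicit function theorem, there is a smooth $t(\varepsilon)$ with $t(0)=t_0$ such that
$$\Psi_{\varepsilon,t(\varepsilon)}(z(y))-\Psi_{\varepsilon,t(\varepsilon)}(e_5)=q_\varepsilon(y)+O(\|y\|^5).$$
Here $q_\varepsilon\to q$, and the remainder is uniform. We set $t=t(\varepsilon)$ from now on.

For small $\varepsilon$, the difference $\Psi(z)-\Psi(e_5)$ is positive on a fixed punctured neighborhood of $\pm e_5$. It is also positive outside that neighborhood, where it converges uniformly to $q(z_1,\dots,z_4)>0$. Thus $X^*=\xi(e_5)$ is the unique global minimizer for small $\varepsilon>0$. With localization, this gives (S1).

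Coordinates $s$ on the fibers, centered at $\xi(z(y))$, give (S2) with the form $\varepsilon^pq_\varepsilon\in\mathcal Q$. Tangent vectors at $\iota(e_5)$ are supported on the frame rows and columns, so they lie in $\mathcal D$. Condition (S3) follows by continuity.

*Step 3: the first correction to $\xi$.* Write $\xi=\iota+\varepsilon^r\zeta+O(\varepsilon^{r+1})$. This expansion also holds for derivatives in $z$.

Fix $j\in J$, and let $x=\xi(z)z=z+O(\varepsilon^r)$. Adding a small multiple of $xe_j^\top$ to $\xi(z)$ changes neither its rank nor its block $X_{11}$. Hence $x^\top\nabla F_{\varepsilon,t}(\xi(z))e_j=0$.

We expand this identity at order $\varepsilon^r$. Column $j$ of $\nabla f_0(\iota(z))=2R(z)$ is zero, and $w_{ij}=1$ for $i\in[5]$. Therefore

$$
\omega_j(z)+2z^\top\zeta(z)e_j=0. \tag{4}
$$

*Step 4: condition (S4).* Regard $\xi$ as a function of $y$. Let $B(y)$ consist of its columns $5,\dots,k+4$, which form a basis of its range. As $\varepsilon\to0$,
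$$B(y)\to[\,z_5z,\ \lambda e_6,\dots,\lambda e_{k+4}\,].$$

Let $v_j(y)=B(y)^\dagger\xi(y)e_j$, and set $b_j=e_j-\sum_{l=1}^k v_j(0)_l\,e_{4+l}$. Then
$$\xi(y)b_j=B(y)\big(v_j(y)-v_j(0)\big),\qquad X^*b_j=0 .$$
For $j\in[5]$, the vector $v_j$ converges, with first coordinate $h_j=z_j/z_5$. For $j\in J$, the vector $\varepsilon^{-r}v_j$ converges, and by (4) its first coordinate tends to $h_j=-\omega_j/(2z_5)$.

Next, consider the map $a\mapsto a^\top B(0)$ on $U^\top\operatorname{span}(e_1,\dots,e_{k+4})$. At $\varepsilon=0$ it is onto, with kernel $\operatorname{span}(e_1,\dots,e_4)$. So its kernel contains vectors $a_i\to e_i$ for $i\in[4]$.

Each matrix $a_ib_j^\top$ is normal at $X^*$ and belongs to $U^\top\mathcal DV$. After division by $\varepsilon^r$ when $j\in J$, the functions $a_i^\top\xi(y)b_j$ converge, with their derivatives, to

$$
\frac{y_i}{1+\|y\|^2}\,\big(h_j(y)-h_j(0)\big). \tag{5}
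$$

By (P3), the $h_j$ span all polynomials of degree at most three divided by $1+\|y\|^2$. Combinations of the differences $h_j-h_j(0)$ thus realize every quadratic Taylor polynomial without constant term. The cubic Taylor polynomials of (5) therefore span all polynomials with terms of degree two and three. Spanning is an open condition, so (S4) holds for small $\varepsilon>0$. ∎

## 3. Examples of Problems Without Exact Relaxations

We now verify (P1)–(P3) for perturbations of the Eckart–Young problem (Section 3.1), for matrix completion (Section 3.2), and for weighted low-rank approximation (Section 3.3). We say that the projection closure *has a gap* if its value is below the optimum for some $D\in\mathcal D$.

### 3.1. Perturbations of the Eckart–Young Problem

If $HX=PXQ$ with $P,Q\succ0$, a change of variables reduces (1) to the Eckart–Young problem, so an exact relaxation exists. Almost every direction of perturbation destroys this property.

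**Theorem 1.** *Let $n\ge k+4$, $m\ge\max\{1025,k+39\}$, and $\mathcal D=\mathbb R^{n\times m}$. Let $H_0X=PXQ$ with $P,Q\succ0$. There is an open set $\mathcal G$ of self-adjoint operators, whose complement has measure zero, with the following property.*

*For each $G\in\mathcal G$ there is $\varepsilon_0>0$ such that, for $0<|\varepsilon|<\varepsilon_0$, Problem (1) with $H=H_0+\varepsilon G$ has no exact semidefinite relaxation, and its projection closure has a gap. Both conclusions hold for all Hessians in a neighborhood of $H_0+\varepsilon G$.*

*Proof.* The substitution $X\mapsto P^{1/2}XQ^{1/2}$ preserves obstructed matrices, so we may assume that $H_0=I$. Let $J=\{k+5,\dots,k+39\}$, and note that $|J|=35=\dim\mathcal P_3$.

For an orthogonal $V\in\mathbb R^{m\times m}$, define $G^V(X)=G(XV^\top)V$ and
$$\varphi_{G,V}(z)=\langle R(z),G^VR(z)\rangle\in\mathcal P_4,\qquad \omega_j(z)=2\langle ze_j^\top,G^VR(z)\rangle\in\mathcal P_3 .$$
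Let $\mathcal Z$ be the set of pairs $(G,V)$ with $\varphi_{G,V}\in\mathcal P_2$. Let $\mathcal Z^\circ\subset\mathcal Z$ be the subset on which $(\omega_j)_{j\in J}$ is a basis of $\mathcal P_3$. We take $\mathcal G$ to be the projection of $\mathcal Z^\circ$ onto its first coordinate.

*Step 1: every $G$ occurs in $\mathcal Z$.* We use an argument of Knill et al. (2000). There are 15 symmetric matrices $G_{ab}$ such that
$$\langle zv^\top,G(zv^\top)\rangle=\sum_{1\le a\le b\le5}z_az_b\,v^\top G_{ab}v .$$
Choose unit vectors $x_1,\dots,x_{65}\in\mathbb R^m$ successively, each orthogonal to all earlier vectors $x_l$ and $G_{ab}x_l$. This imposes at most $16\cdot64<m$ conditions at each step.

By Tverberg (1966), any $4(15+1)+1=65$ points in $\mathbb R^{15}$ can be split into five parts whose convex hulls share a point. Apply this to the points $(x_l^\top G_{ab}x_l)_{a\le b}$, and call the common point $(c_{ab})$.

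For each part, form $\sum_l\sqrt{\alpha_l}\,x_l$, where the $\alpha_l$ are its convex weights. These five vectors are the columns of a matrix $M$ with
$$M^\top M=I_5,\qquad M^\top G_{ab}M=c_{ab}I_5 .$$
Extend $M$ to an orthogonal matrix $V$. On $\mathbb S$, we get $\langle zz^\top,G^V(zz^\top)\rangle=\sum c_{ab}z_az_b$. Hence $\varphi_{G,V}\in\mathcal P_2$.

*Step 2: $\mathcal G$ is dense.* Fix $V$. The function $\varphi_{G,V}$ and the individual functions $\omega_j$ depend on disjoint sets of independent entries of $G^V$. Each $\omega_j$ can be any member of $\mathcal P_3$, because the entries of $R(z)$ span $\mathcal P_2$. Thus $\mathcal Z^\circ$ is dense in $\mathcal Z$. By Step 1, $\mathcal G$ is dense.

*Step 3: $\mathcal G$ is open.* Let $(G,V)\in\mathcal Z^\circ$, $j\in J$, and $\mu\in\mathbb R^5$. Replace $V$ by $V\exp(s(e_j\mu^\top-\mu e_j^\top))$. The derivative of $\varphi_{G,V}$ at $s=0$ is
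$$2\langle R(z)\mu e_j^\top,G^VR(z)\rangle\equiv(\mu^\top z)\,\omega_j(z)\pmod{\mathcal P_2}.$$
These products span $\mathcal P_4$. So $V\mapsto\varphi_{G,V}$ has surjective derivative onto $\mathcal P_4/\mathcal P_2$.

The implicit function theorem shows that $\mathcal G$ is open. Its complement is semialgebraic with empty interior, and hence has measure zero.

*Step 4: applying Proposition 4.* Fix $(G,V)\in\mathcal Z^\circ$. By Step 3, there is a nearby $V_0$ with
$$\varphi_{G,V_0}\equiv q(z_1,\dots,z_4)\pmod{\mathcal P_2}$$
for a sufficiently small $q\in\mathcal Q$. The $\omega_j$ still form a basis there, so the derivative in Step 3 is still onto. After a fixed rotation, we may assume that $V_0=I$.

Take $t=(V,S)$, where $S$ is a symmetric $5\times5$ matrix, and set
$$U=I,\qquad H_\varepsilon=I+\varepsilon G,\qquad A_{\varepsilon,t}=(A_0+\varepsilon S)V^\top .$$
Then
$$F_{\varepsilon,t}(\iota(z))=4+\varepsilon\big(\varphi_{G,V}(z)-2\langle R(z),S\rangle\big)+O(\varepsilon^2),$$
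$$\nabla F_{\varepsilon,t}(\iota(z))=2R(z)+2\varepsilon\big(G^VR(z)-S\big)+O(\varepsilon^2).$$

The functions $\langle R(z),S\rangle$ fill out $\mathcal P_2$. Hence (P1)–(P3) hold with $p=r=1$ and a suitable base value of $S$. Propositions 1–4 give the conclusions for small $\varepsilon>0$. Since $\mathcal G=-\mathcal G$, they also hold for small $\varepsilon<0$. ∎

**Remark 1.** Exceptional directions exist, such as $\langle X,HX\rangle=\|X\|^2+\langle E,X\rangle^2$ for a fixed matrix $E$. To see this, let $\phi$ be the convex envelope of $\|X\|^2$ on $\mathcal R_k$, which is semidefinite representable (Bertsimas et al. 2023).

A minimizer $\bar X$ of $\phi(X)+\langle E,X\rangle^2-2\langle D,X\rangle$ also minimizes $\phi(X)-2\langle D-sE,X\rangle$, where $s=\langle E,\bar X\rangle$. It is therefore a convex combination of best rank-$k$ approximations of $D-sE$. These form a connected set, so one of them satisfies $\langle E,X\rangle=s$ and attains the bound. See Li and Xie (2022) for related exactness results.

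### 3.2. Matrix Completion

Given a pattern $\Omega\subseteq[n]\times[m]$ and $\gamma\in(0,\infty]$, consider

$$
\min_{X\in\mathcal R_k}\ \frac1\gamma\|X\|^2+\sum_{(i,j)\in\Omega}(X_{ij}-D_{ij})^2. \tag{6}
$$

The case $\gamma=\infty$ is the unregularized problem. Here $\mathcal D$ contains only the matrices supported on $\Omega$.

The Hessian need not be close to the identity. We instead make the singular vectors small on the rows and columns that contain missing entries.

Call a $75\times75$ matrix *basic* if it is the identity, its complement $\mathbf 1\mathbf 1^\top-I$, or the triangular matrix with entries $\mathbf 1[i\le j]$.

**Lemma 2.** *Let $H_0$ and $\mathcal D$ be as in Section 2.3, with $|J|=75$. Let $K$ be a set of 75 rows outside the frame. Suppose that $w_{ij}=1$ on $K\times[5]$, and that $G=(w_{ij}-1)_{i\in K,j\in J}$ is a nonzero multiple of a basic matrix. Then some $f_{H_0,A}$ with $H_0A\in\mathcal D$ has a stable quartic minimum.*

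*Proof. Step 1: a basis of quadratic forms.* Choose $\eta_1,\dots,\eta_{15}\in\mathbb R^5$ such that the squares $(\eta_g^\top z)^2$ form a basis of $\mathcal P_2$. Split $K$ and $J$ into 15 consecutive groups $K_g,J_g$ of size five.

If $G$ is triangular, let $\ell_i=\eta_g$ for the first index $i$ of $K_g$, and $\ell_i=0$ for the other four. In the other two cases, let $\ell_i=\eta_g$ for all $i\in K_g$. For $j\in J_g$, the form
$$\beta_g(z)=\sum_{i\in K}G_{ij}(\ell_i^\top z)^2$$
depends only on $g$.

Up to a common nonzero factor, the coefficient matrix of $(\beta_g)$ in the chosen basis is $I$, or $5\cdot\mathbf 1\mathbf 1^\top-I$, or unit triangular. Each is invertible, so $(\beta_g)$ is a basis of $\mathcal P_2$.

*Step 2: the family.* The parameter $t$ consists of vectors $\mu_j\in\mathbb R^5$ for $j\in J$, and a symmetric $5\times5$ matrix $S$. Set $H_\varepsilon=H_0$ and
$$U=\exp\Big(\varepsilon\sum_{i\in K}(e_i\ell_i^\top-\ell_ie_i^\top)\Big),\qquad V=\exp\Big(\varepsilon\sum_{j\in J}(e_j\mu_j^\top-\mu_je_j^\top)\Big).$$

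Let $\hat A=U(A_0+\varepsilon^4S)V^\top$, and obtain $A=A_{\varepsilon,t}$ by setting the $K\times J$ block of $\hat A$ to zero. Then $A$ is supported on the frame rows and columns, so $H_0A\in\mathcal D$.

Let $\tilde X=U\iota(z)V^\top$. For $(i,j)\in K\times J$,
$$\tilde X_{ij}=\varepsilon^2(\ell_i^\top z)(\mu_j^\top z)+O(\varepsilon^3),\qquad \hat A_{ij}=\varepsilon^2\ell_i^\top\mu_j+O(\varepsilon^3).$$

*Step 3: condition (P1).* The residual $\tilde X-A$ is supported on $([5]\cup K)\times([5]\cup J)$. On this set, the weights equal one outside $K\times J$. Hence
$$F_{\varepsilon,t}(\iota(z))=\|R(z)-\varepsilon^4S\|^2+\sum_{K\times J}\big(G_{ij}\tilde X_{ij}^2+2\tilde X_{ij}\hat A_{ij}-\hat A_{ij}^2\big).$$
This has the form required by (P1) with $p=4$, and
$$\psi_t\equiv\sum_{g=1}^{15}\beta_g\kappa_g\pmod{\mathcal P_2},\qquad \kappa_g(z)=\sum_{j\in J_g}(\mu_j^\top z)^2 .$$
Varying $S$ adds an arbitrary member of $\mathcal P_2$.

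Fix $q\in\mathcal Q$, and write $q(z_1,\dots,z_4)=\sum_g\beta_g\kappa'_g$ with $\kappa'_g\in\mathcal P_2$. Adding a large multiple of $\|z\|^2$ to each $\kappa'_g$ makes it positive definite. On $\mathbb S$, this changes the sum only by a member of $\mathcal P_2$.

We can thus choose $t_0$ so that $\psi_{t_0}=q$ and each family $(\mu_j)_{j\in J_g}$ is a basis of $\mathbb R^5$. At a basis, the map $(\mu_j)_{j\in J_g}\mapsto\kappa_g$ has surjective derivative. This proves (P1).

*Step 4: conditions (P2) and (P3).* We have
$$H_0(\tilde X-A)=U\big(R(z)-\varepsilon^4S\big)V^\top+E,$$
where $E$ is supported on $K\times J$ and $E_{ij}=G_{ij}\tilde X_{ij}+\hat A_{ij}=O(\varepsilon^2)$.

The column space of $\tilde X$ has the orthonormal basis $Uz,e_6,\dots,e_{k+4}$, whose entries in $K$ are $O(\varepsilon)$. The same holds for its row space and $J$. So the tangential part of $E$ is $O(\varepsilon^3)$. Since $UR(z)V^\top$ is normal at $\tilde X$, condition (P2) holds with $r=3$.

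Finally, for $j\in J_g$,
$$z^\top\nabla F_{\varepsilon,t}(\iota(z))e_j=2(Uz)^\top EVe_j ,$$
which gives $\omega_j\equiv2\beta_g(z)(\mu_j^\top z)$ modulo $\mathcal P_1$. These products span $\mathcal P_3$, so (P3) holds. As $p=4<6=2r$, Proposition 4 applies. ∎

We also use the following theorem of Balogh and Bollobás (2005). For every $s$, there is a constant $C_s$ such that any binary matrix with at least $C_s$ distinct columns has an $s\times s$ submatrix of one of three types, up to row and column permutations. The types are the identity, its complement, and the triangular matrix $(\mathbf 1[i\le j])$. We set $C=C_{85}$.

**Theorem 2.** *Suppose that the pattern $\Omega$ has a submatrix in which at least $k+4$ rows and at least $k+4$ columns are fully observed. Suppose also that the indicator matrix of the missing entries of this submatrix either*

*(a) contains a basic matrix, up to row and column permutations, or*

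*(b) has at least $C$ distinct columns.*

*Then, for every $\gamma\in(0,\infty]$, Problem (6) has no exact semidefinite relaxation, and its projection closure has a gap. If $\gamma<\infty$, both conclusions also hold for every sufficiently close Hessian, with $\mathcal D=\mathbb R^{n\times m}$.*

*Proof.* Condition (b) implies (a). Under (a), keep only the $k+4$ fully observed rows and columns, as the frame, and the rows and columns of the basic matrix. These sets are disjoint, since a basic matrix has no zero row or column.

After rescaling the objective, the observed entries have weight one, and the missing entries have weight $1/(1+\gamma)\in[0,1)$. Lemma 2 and Proposition 3 give an open set of obstructed matrices for this problem of order $k+79$.

If $D$ vanishes outside the retained submatrix, then the small and full problems have the same value. Indeed, restriction cannot increase the rank, and the other entries can be set to zero at no cost. An exact relaxation of the full problem would thus project to an exact relaxation of the small one, contradicting Proposition 1. Padding with zeros also preserves obstructed matrices, so Proposition 2 gives the gap.

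If $\gamma<\infty$, all weights are positive. Lemma 2 then applies directly to the full matrix with $\mathcal D=\mathbb R^{n\times m}$, and Propositions 1–3 give the last claim. ∎

For example, a square matrix of order $k+79$ with just 75 missing diagonal entries satisfies (a). A triangular staircase of missing entries does so as well, once it is sufficiently large.

**Corollary 1.** *Fix $k$, and observe each entry independently with a fixed probability in $(0,1)$. With probability tending to one as $\min\{n,m\}\to\infty$, Problem (6) has no exact semidefinite relaxation for any $\gamma\in(0,\infty]$.*

*Proof.* There are $\lfloor\min\{n,m\}/(k+79)\rfloor$ disjoint diagonal blocks of order $k+79$. Each independently has the pattern of the first example above with a fixed positive probability. ∎

### 3.3. Weighted Low-Rank Approximation

When all linear terms are allowed, no fully observed rows or columns are needed.

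**Theorem 3.** *Let $H$ multiply entries by a weight matrix that takes two distinct positive values and has at least $C$ distinct columns. Let $\mathcal D=\mathbb R^{n\times m}$ and $1\le k\le\min\{n,m\}-79$. Then Problem (1) has no exact semidefinite relaxation, and its projection closure has a gap. Both conclusions hold for all Hessians in a neighborhood of $H$.*

*Proof.* Encode the weights as a binary matrix, and take an $85\times85$ submatrix of one of the three types above. Its weights strictly below the diagonal are all equal. Rescale them to one.

Use its rows $81,\dots,85$ as the first five rows, and its columns $1,\dots,5$ as the first five columns. Use its rows and columns $6,\dots,80$ as $K$ and $J$. Complete the frame with any $k-1$ further rows and columns of the full matrix.

The hypotheses of Lemma 2 now hold, with $G$ a multiple of the identity or of the triangular matrix. Propositions 1–3 complete the proof. ∎

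In particular, for this range of $k$, the convex hull associated with the regularized matrix completion quadratic can be semidefinite representable only if $\Omega$ has fewer than $C$ distinct columns.

**Remark 2.** The larger space $\mathcal D$ matters here. Let $\Omega$ be the diagonal and $k=1$. The least value of $\|X\|^2$ among rank-one matrices with diagonal $x$ is $\|x\|_1^2$. Problem (6) is then a convex quadratic program in $x$ and has an exact relaxation, although for large $n=m$ and $\gamma<\infty$ its full convex hull has no semidefinite representation.

## 4. Conclusion

Strictly convex quadratic problems with a cardinality constraint always have exact semidefinite relaxations. Their low-rank counterparts do not. In the dimensions covered by Theorem 1, exactness is lost along almost every direction away from the Eckart–Young problem. It is also lost in matrix completion with 75 missing entries, for every rank and every amount of regularization. The infinite family of projection cuts does not restore it.

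Our results concern exactness for all data. They are consistent with relaxations that are tight on many instances, and they give no lower bound on the size of the gap. We have not optimized the constants. Two cases remain open: generic Hessians far from Kronecker products, and Problem (6) on sparse patterns that lack the submatrices required by Theorem 2.
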